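\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Hidden Articulation Points: Tight Accuracy Bounds for Biconnectivity Checks Based on Perturbed Laplacian Eigenvalues}
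\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zareh, Sabattini, and Secchi proposed that a robot check whether it is an articulation point by multiplying all its link weights by a factor $\epsilon$ and inspecting the third smallest Laplacian eigenvalue. We determine how far this approach can be improved. Let the robots, one at a time, use any factors $\epsilon\ge\epsilon_0$, where $0<\epsilon_0\le1$, and obtain all the eigenvalues up to a worst-case additive error. We prove that $\Theta(\log n+n\sqrt{\epsilon_0})$ bits of accuracy are necessary and sufficient to decide from these data whether an unweighted network of at most $n$ robots is biconnected. Thus, with inverse polynomial errors, some robot must weaken its links to $O(\log^2 n/n^2)$ of their strength. The lower bound comes from two explicit graphs, only one of them biconnected, whose perturbed spectra nearly coincide for every robot and every admissible factor. For planar disk graphs with weights between two positive constants, in contrast, factors in $[1/2,1]$ and $O(\log n)$ bits suffice.
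\end{abstract}

\section{Introduction}
A team of robots stays connected after the loss of any single member exactly when its communication graph is biconnected. If the robots can run an arbitrary protocol, this property can be checked by combinatorial algorithms, either centralized \cite{tarjan} or distributed \cite{ahmadi,parter}. Spectral checks are attractive because they reuse the eigenvalue estimators developed for connectivity maintenance \cite{yang,franceschelli}.

In \cite{zareh}, Zareh, Sabattini, and Secchi introduce such a check. Robot $i$ imitates its own failure by multiplying its link weights $a_{ik}$ by a small $\epsilon$. It then compares the third smallest eigenvalue of the resulting Laplacian with $\epsilon\sqrt n\,(\sum_k a_{ik}^2)^{1/2}$.\footnote{This threshold needs to be enlarged. The center of an unweighted three-node path is an articulation point, yet it gives $\lambda_3=3\epsilon>\sqrt6\,\epsilon$. None of our results relies on the threshold.} In \cite{zareh2}, the same eigenvalue drives a controller for enforcing biconnectivity. A small $\epsilon$ has a price, since the robot is nearly cut off during the check. One may hope to avoid this price by using more eigenvalues, several moderate values of $\epsilon$, and the data of all the robots.

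The examples we know of do not settle whether this is possible. In \cite{haemers}, Haemers constructs cospectral regular graphs with vertex connectivities $2k$ and $k+1$, for $k\ge2$. Both graphs are biconnected, and the statement concerns only the unperturbed spectrum. In \cite{jin}, Jin et al.\ compare cycles with cycles of double length to obtain graphs with exponentially close spectral moments. The eigenvalues of those graphs are, by design, well separated. Moreover, an exact coincidence of the spectra for all moderate $\epsilon$ would extend by analyticity to $\epsilon=0$, where the spectrum reveals whether the robot is an articulation point. Any obstruction must therefore be quantitative.

In this paper, we find this obstruction and show that it is tight. For unweighted graphs with at most $n$ nodes, and factors $\epsilon\ge\epsilon_0$ applied by one robot at a time, the largest tolerable worst-case error in the eigenvalues is
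\[
\exp\big(-\Theta(\log n+n\sqrt{\epsilon_0})\big).
\]
To our knowledge, neither side of this estimate was known.

Our construction draws on several existing ideas. The two graphs are built from 2-lifts \cite{bilu} of a decorated ring. Their spectra are close because localized eigenvectors are insensitive to boundary conditions, a principle due to Edwards and Thouless \cite{thouless}. The closest technique is that of Avila \cite{avila} and of Damanik, Fillman, and Lukic \cite{dfl}, who obtain Schr\"odinger operators with exponentially thin bands by concatenating periodic blocks whose gaps cover the relevant energies. Their blocks come from perturbing a real potential and from compactness arguments. Here we need unit weights and the optimal decay rate $\sqrt{\epsilon_0}$. We achieve both by opening gaps with pendant vertices, as in \cite{schenker}, placed at two spacings that are consecutive Fibonacci numbers. The effect of badly approximable length ratios on spectral gaps was observed by Exner \cite{exner}. Our matching check combines the degree polynomial of a node in a random spanning tree (see, e.g., \cite{fita}) with extrapolation from noisy samples (see, e.g., \cite{demanet}).

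Section \ref{sec:prelim} collects the notation and some standard tools, and Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the construction and the matching check. Section \ref{sec:examples} gives examples, and Section \ref{sec:concl} concludes. The main estimate behind the construction is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We follow the notation of \cite{zareh}. An undirected graph $\G$ has link weights $a_{ij}=a_{ji}\ge0$, neighbor sets $\N_i$, and Laplacian matrix $\L$. It is \emph{unweighted} if every link has weight one. The vector $\tilde a_i$ lists the $a_{ij}$ with $j\ne i$. Deleting node $i$ gives the reduced graph $\G^{R_i}$, with Laplacian $\L^{R_i}$. Multiplying the weights of all the links at $i$ by $\epsilon>0$ gives the perturbed Laplacian $\L^i(\epsilon)$, written $\L^i_\G(\epsilon)$ when the graph must be specified. With node $i$ listed last,
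\begin{equation}\label{eq:block}
\L^i(\epsilon)=\begin{bmatrix}\L^{R_i}+\epsilon\diag(\tilde a_i)&-\epsilon\tilde a_i\\-\epsilon\tilde a_i^T&\epsilon\,\ones^T\tilde a_i\end{bmatrix}.
\end{equation}
We write $\ii$ for the imaginary unit. The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$, and
\[
\gap(X,Y)=\max_k|\lambda_k(X)-\lambda_k(Y)|.
\]
We use the matrix-tree theorem in the following form: for an $n\times n$ Laplacian, $\lambda_2\cdots\lambda_n$ equals $n$ times any principal minor of order $n-1$. The next two lemmas are also standard.

\begin{lemma}\label{lem:rellich}
Let $X(\theta)$ be a Hermitian matrix that depends analytically on $\theta\in\R$. Suppose that $|u^*X'(\theta)u|\le\gamma$ for every $\theta$ and every unit eigenvector $u$ of $X(\theta)$. Then $\gap(X(0),X(\pi))\le\pi\gamma$.
\end{lemma}
\begin{proof}
By Rellich's theorem \cite[Ch.~II, \S6]{kato}, $X(\theta)$ has an orthonormal eigenbasis that is analytic in $\theta$. The corresponding eigenvalues have derivatives $u^*X'u$. This pairs the eigenvalues of $X(0)$ with those of $X(\pi)$ within distance $\pi\gamma$. Pairing them in increasing order does not increase the largest distance.
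\end{proof}

\begin{lemma}\label{lem:path}
A connected graph with $m$ nodes and link weights at least $\omega$ satisfies $\lambda_{k+1}(\L)\ge\omega k^2/(2m^2)$ for $1\le k<m$.
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_{2m-1}$ be a walk that traverses each edge of a spanning tree twice. For $u\in\R^m$, put $\tilde u_r=u_{x_r}$. Then $\|\tilde u\|\ge\|u\|$ and $\sum_r(\tilde u_{r+1}-\tilde u_r)^2\le(2/\omega)u^T\L u$. Comparing with the path on $2m-1$ nodes by the min-max principle gives
\[
\frac2\omega\lambda_{k+1}(\L)\ge4\sin^2\frac{\pi k}{4m-2}\ge\frac{k^2}{m^2}.\qedhere
\]
\end{proof}

\section{Problem Statement}\label{sec:problem}
All the networks considered are connected and have at least three nodes. Node $i$ is an \emph{articulation point} if $\G^{R_i}$ is disconnected, and $\G$ is \emph{biconnected} if there is no such node.

\begin{definition}
A \emph{probe} $(i,\epsilon)$ with \emph{error} $\delta$ returns, for every $k$, a number within $\delta$ of $\lambda_k(\L^i(\epsilon))$. Nothing else is assumed about the returned numbers. We say that the probe has $\log_2(1/\delta)$ \emph{bits of accuracy}.
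\end{definition}

\begin{definition}
A \emph{spectral check with floor $\epsilon_0$} makes finitely many probes, at any nodes and with any factors $\epsilon\ge\epsilon_0$, and decides from the answers. The probes may be chosen adaptively, and the amount of computation is unrestricted.
\end{definition}

\begin{problem}\label{prob}
Determine $\delta^*(n,\epsilon_0)$, the supremum of the errors $\delta$ for which some spectral check with floor $\epsilon_0$ correctly decides biconnectivity for all unweighted networks with at most $n$ nodes.
\end{problem}

The model lets the robots pool their estimates at no cost. An impossibility result in this model thus also applies to decentralized rules that use the same data.

\section{Main Contribution}\label{sec:main}
We solve Problem \ref{prob}, up to constant factors in the number of bits, in the following steps.
\begin{enumerate}
\item[a)] We build an unweighted tree, called a filter, through which an eigenvector can carry almost no current, whatever its eigenvalue (Proposition \ref{prop:filter}).
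\item[b)] We use filters to hide an articulation point from all the probes at once (Theorem \ref{thm:lower}).
\item[c)] We express the status of a node through one value of a polynomial, and we recover that value from inexact probes (Lemma \ref{lem:poly} and Theorem \ref{thm:upper}).
\item[d)] We combine the two bounds (Corollary \ref{cor:main}).
\end{enumerate}

\subsection{A hidden articulation point}
Fix $n\ge1000$ and $0<\epsilon_0\le1$. Let $\ell$ be the smallest Fibonacci number with $\ell\ge3/\sqrt{\epsilon_0}$, and let $\ell'$ be the preceding one. Since $\ell\le5\ell'/3$,
\begin{equation}\label{eq:ell}
3/\sqrt{\epsilon_0}\le\ell\le5/\sqrt{\epsilon_0}.
\end{equation}
Put
\[
M=15\ell,\qquad K=\lfloor n\sqrt{\epsilon_0}/6000\rfloor,\qquad P=\lfloor n/32\rfloor.
\]

\begin{definition}
A \emph{comb of step $s$} is a path with vertices $0,1,\ldots,2Ks$, with $M$ leaves attached to each vertex $rs$, $0<r<2K$. The \emph{filter} is the tree obtained by joining the following pieces in series, with one edge between consecutive pieces:
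\begin{enumerate}
\item[1)] a \emph{terminal} vertex;
\item[2)] a path of $2K\ell+1$ \emph{marked} vertices;
\item[3)] a comb of step $\ell$;
\item[4)] a comb of step $\ell'$;
\item[5)] a \emph{plain} path of $2P$ vertices;
\item[6)] a second terminal vertex.
\end{enumerate}
The path between the two terminals is the \emph{spine}, and its vertices are numbered consecutively. We set $m_x=1$ if $x$ is marked, and $m_x=0$ otherwise.
\end{definition}

The marked path will block small eigenvalues, and the plain path will block large ones. Each comb blocks the intermediate eigenvalues, except for some narrow bands. The Fibonacci steps ensure that the bands of the two combs do not meet.

\begin{prop}\label{prop:filter}
Let $E\in\R$ and $v\ge\epsilon_0/2$. Let $\phi$ be a complex vector on the filter with $\|\phi\|\le1$, such that
\begin{equation}\label{eq:filter}
\sum_{y\sim x}(\phi_x-\phi_y)+v\,m_x\phi_x=E\phi_x
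\end{equation}
at every non-terminal vertex $x$. Then the current $J=\im(\bar\phi_x\phi_{x+1})$ is the same on all the spine edges, and
\[
|J|\le\min\{16/n,\ 2e^{-K}\}.
\]
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge1000$ and $0<\epsilon_0\le1$, there are connected unweighted graphs $\G$ and $\Hc$ on the same set of at most $n$ nodes, and a node $o$, with the following properties.
\begin{enumerate}
\item[(i)] $\Hc$ is biconnected, while $o$ is an articulation point of $\G$.
\item[(ii)] The nodes within $\lfloor n/32\rfloor$ hops of $o$ induce the same labeled subgraph in $\G$ and in $\Hc$.
\item[(iii)] For every node $j$ and every $\epsilon\ge\epsilon_0$,
\begin{equation}\label{eq:close}
\begin{split}
&\gap\big(\L^j_\G(\epsilon),\L^j_\Hc(\epsilon)\big)\\
&\qquad\le\min\big\{202/n,\ 70\,e^{-n\sqrt{\epsilon_0}/6000}\big\}.
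\end{split}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Take two copies of the filter, and join the second terminal of each to the first terminal of the other by an edge. The resulting base graph $\B$ has one cycle, called the ring.

The nodes of $\G$ are $o$ and the triples $(b,\sigma,h)$, where $b$ is a vertex of $\B$, $\sigma\in\{+1,-1\}$, and $h\in\{1,2\}$. We say that $(b,\sigma,h)$ lies above $b$. Node $o$ is linked to all the nodes above marked vertices. For every edge $bb'$ of $\B$, node $(b,\sigma,h)$ is linked to $(b',\sigma,h')$ for all $\sigma,h,h'$.

For a ring edge $g=xy$, let $\Hc_g$ be obtained from $\G$ by replacing the links above $g$ with those between $(x,\sigma,h)$ and $(y,-\sigma,h')$, for all $\sigma,h,h'$. We take $\Hc=\Hc_{g_0}$, where $g_0$ is the middle edge of one of the two plain paths.

A filter has at most $5+2P+66K\ell$ vertices. By \eqref{eq:ell}, the number of nodes is at most
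\[
41+16P+528K\ell\le41+0.94\,n\le n.
\]

\emph{Properties (i) and (ii).} The graph $\G^{R_o}$ has two components, one for each sign, and $o$ has neighbors in both. In $\Hc$, the nodes with a fixed $h$ induce a connected subgraph, since those above the ring form a single cycle of double length. Call this subgraph a layer. Every node has a neighbor in each of the two layers, and deleting one node leaves at least one layer intact. This proves (i). The nodes above the endpoints of $g_0$ are more than $P$ hops from $o$ in both graphs, which proves (ii).

\emph{Moving the modified edge.} Fix $j$ and $\epsilon\ge\epsilon_0$. Deleting two distinct ring edges $g_0$ and $g$ splits $\B$ into two parts. Reverse the sign $\sigma$ above one part, chosen so that $j$ does not lie above it. This is an isomorphism from $\Hc_{g_0}$ to $\Hc_g$ that fixes $j$. Hence the spectrum of $\L^j_{\Hc_g}(\epsilon)$ does not depend on $g$. We choose a filter $\F$ such that $j$ does not lie above $\F$, and we let $g=xy$ be the middle edge of its plain path.

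\emph{Interpolating between the graphs.} For a vertex $b$ of $\B$, let $\chi_b$ be the vector with entries $\sigma/2$ at the four nodes $(b,\sigma,h)$ and zero elsewhere. These vectors are orthonormal. Set $v=\epsilon/2$ if $j=o$, and $v=1/2$ otherwise. In both cases $v\ge\epsilon_0/2$. A non-terminal vertex $b$ of $\F$ has all its neighbors in $\F$, so
\begin{equation}\label{eq:chi}
\L^j_\G(\epsilon)\chi_b=2\sum_{b'\sim b}(\chi_b-\chi_{b'})+2v\,m_b\chi_b.
\end{equation}
Here the entry at $o$ vanishes because the entries of $\chi_b$ sum to zero. Define
\[
\begin{split}
X(\theta)=\L^j_\G(\epsilon)&+2(1-e^{\ii\theta})\chi_x\chi_y^T\\
&+2(1-e^{-\ii\theta})\chi_y\chi_x^T.
\end{split}
\]
Clearly $X(0)=\L^j_\G(\epsilon)$. The entry of $4\chi_x\chi_y^T$ in row $(x,\sigma,h)$ and column $(y,\sigma',h')$ is $\sigma\sigma'$, and therefore $X(\pi)=\L^j_{\Hc_g}(\epsilon)$.

Let $X(\theta)u=\lambda u$ with $\|u\|=1$. The edge $g$ splits the tree $\F$ into two sides. Put $\phi_b=\chi_b^Tu$ on the side of $x$, and $\phi_b=e^{\ii\theta}\chi_b^Tu$ on the side of $y$. Then $\|\phi\|\le1$. Multiplying the eigenvalue equation by $\chi_b^T$ and using \eqref{eq:chi}, we find that $\phi$ satisfies \eqref{eq:filter} with $E=\lambda/2$. Moreover,
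\[
u^*X'(\theta)u=-2\ii\,\bar\phi_x\phi_y+2\ii\,\bar\phi_y\phi_x=4\im(\bar\phi_x\phi_y).
\]
By Proposition \ref{prop:filter} and Lemma \ref{lem:rellich}, the gap in \eqref{eq:close} is at most $4\pi\min\{16/n,2e^{-K}\}$. Since $64\pi<202$ and $8\pi e<70$, property (iii) follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} also limits conditions that are only sufficient. Suppose that such a condition remains valid under errors of the size in \eqref{eq:close}. Then it cannot certify $\Hc$ even when it receives the exact eigenvalues of $\Hc$, because these are admissible answers for $\G$. By (ii), this remains true if the condition also uses the degree of $o$, its local subgraph, or its entire $\lfloor n/32\rfloor$-hop neighborhood.
\end{remark}

\subsection{A matching check}
In this subsection, $\G$ is any connected graph with $n\ge3$ nodes and link weights in $[\omega,1]$, where $\omega>0$ is known. Fix a node $i$ and $0<\epsilon_0\le1$. For $t>0$, define
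\begin{equation}\label{eq:f}
f(t)=\frac1t\prod_{k=2}^n\frac{\lambda_k(\L^i(t\epsilon_0))}{\lambda_k(\L^i(\epsilon_0))}.
\end{equation}
We use the parameter
\begin{equation}\label{eq:S1}
S=1+5n\sqrt{\epsilon_0/\omega}.
\end{equation}
Call $\G$ a \emph{disk graph} if its nodes are points of the plane, linked exactly when their distance is at most some $R$. If $\G$ is known to be a disk graph, we may instead use
\begin{equation}\label{eq:S2}
S=6/\omega+5\ln(1+2n^2/\omega).
\end{equation}

\begin{lemma}\label{lem:poly}
There are $p_2,\ldots,p_{n-1}\in[0,1]$ such that
\begin{equation}\label{eq:prod}
f(t)=\prod_{k=2}^{n-1}\big(1+(t-1)p_k\big).
\end{equation}
This polynomial satisfies $f(0)=0$ if $i$ is an articulation point, and $f(0)\ge e^{-S}$ otherwise.
\end{lemma}
\begin{proof}
Let $W=\diag(\tilde a_i)$ and $Z=\L^{R_i}+\epsilon_0W$. Since $\G$ is connected, $Z$ is positive definite. By \eqref{eq:block} and the matrix-tree theorem,
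\[
tf(t)=\frac{\det(Z+(t-1)\epsilon_0W)}{\det Z}=\prod_{k=1}^{n-1}\big(1+(t-1)p_k\big),
\]
where $p_1\ge\cdots\ge p_{n-1}$ are the eigenvalues of
\[
\epsilon_0Z^{-1/2}WZ^{-1/2}=I-Z^{-1/2}\L^{R_i}Z^{-1/2}.
\]
They lie in $[0,1]$, and the multiplicity of the value $1$ is the number of components of $\G^{R_i}$. Hence $p_1=1$, which gives \eqref{eq:prod}. Also, $f(0)=0$ exactly when $i$ is an articulation point.

Now let $\G^{R_i}$ be connected. Let $\K$ be a subgraph of $\G^{R_i}$ whose node set $U$ contains $\N_i$, and let $\nu_1\le\nu_2\le\cdots$ be its Laplacian eigenvalues. If the restriction $u_U$ of a vector $u$ is orthogonal to the first $k-1$ eigenvectors of $\K$, then
\[
u^T\L^{R_i}u\ge\nu_k\|u_U\|^2\ge\nu_k\,u^TWu.
\]
The min-max principle for $\epsilon_0u^TWu/u^TZu$ gives $p_k\le\epsilon_0/(\epsilon_0+\nu_k)$. Thus, whenever $\nu_k>0$,
\begin{equation}\label{eq:pk}
(1-p_k)^{-1}\le1+\epsilon_0/\nu_k.
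\end{equation}
In addition, $p_k=0$ for $k>|U|$, because $W$ has rank at most $|U|$.

Take $\K=\G^{R_i}$ and put $y=\pi n\sqrt{2\epsilon_0/\omega}$. Lemma \ref{lem:path} and Euler's product formula give
\[
\frac1{f(0)}\le\prod_{k\ge1}\Big(1+\frac{2n^2\epsilon_0}{\omega k^2}\Big)=\frac{\sinh y}{y}\le e^y.
\]
This proves the claim for \eqref{eq:S1}.

In a disk graph, six sectors of angle $\pi/3$ partition $\N_i$ into $c\le6$ nonempty cliques. Let $\K$ be their disjoint union. A clique with $s$ nodes has $s-1$ eigenvalues that are at least $\omega s$, so $\sum_{k>c}1/\nu_k\le6/\omega$. By \eqref{eq:pk}, the indices $k>c$ contribute a factor of at most $e^{6/\omega}$ to $1/f(0)$. By the previous choice of $\K$, each index $2\le k\le c$ contributes at most $1+2n^2/\omega$. This proves the claim for \eqref{eq:S2}.
\end{proof}

The value $f(0)$ describes a complete disconnection of robot $i$. The next theorem estimates it from values of $f$ on $[1,2]$. Put $N=\lceil22S\rceil$ and, for $r=0,\ldots,N$,
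\[
t_r=1+\frac rN,\qquad w_r=\prod_{0\le s\le N,\ s\ne r}\frac{t_s}{t_s-t_r}.
\]

\begin{theorem}\label{thm:upper}
Let $\G$ be connected, with $n\ge3$ nodes and link weights in $[\omega,1]$. Let $S$ be given by \eqref{eq:S1}, or by \eqref{eq:S2} for a disk graph. Make the probes $(i,t_r\epsilon_0)$, $r=0,\ldots,N$, with error
\begin{equation}\label{eq:delta}
\delta\le\frac{\omega\epsilon_0}{8n^3}\,e^{-60S},
\end{equation}
and let $\hat f_r$ be the estimate of $f(t_r)$ obtained by inserting the answers in \eqref{eq:f}. Then $i$ is not an articulation point if and only if
\begin{equation}\label{eq:test}
\hat f_N\le2e^S\quad\text{and}\quad\sum_{r=0}^Nw_r\hat f_r\ge\tfrac12e^{-S}.
\end{equation}
\end{theorem}
\begin{proof}
The perturbed graphs have link weights at least $\omega\epsilon_0$. By Lemma \ref{lem:path}, every eigenvalue used in \eqref{eq:f} is at least $\omega\epsilon_0/(2n^2)$, so its relative error is at most $e^{-60S}/(4n)$. There are fewer than $2n$ such factors, and hence
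\begin{equation}\label{eq:rel}
|\hat f_r-f(t_r)|\le e^{-60S}f(t_r).
\end{equation}

By \eqref{eq:prod}, $f(0)f(2)=\prod_{k\ge2}(1-p_k^2)\le1$. If $i$ is not an articulation point, then $f(2)\le e^S$, and the first condition in \eqref{eq:test} holds. By Lemma \ref{lem:poly}, it remains to show that the first condition always implies
\begin{equation}\label{eq:goal}
\Big|\sum_rw_r\hat f_r-f(0)\Big|<\tfrac12e^{-S}.
\end{equation}

Assume the first condition. Since $S\ge1$, \eqref{eq:rel} gives $f(2)\le e^{2S}$. As $1+p\ge2^p$ on $[0,1]$, we get $\sum_{k\ge2}p_k\le3S$. Differentiating \eqref{eq:prod} then shows that
\[
|f^{(N+1)}(t)|\le(3S)^{N+1}e^{2S},\qquad0\le t\le2.
\]
The $w_r$ are the Lagrange weights for evaluation at zero. The interpolation remainder formula and $m!\ge(m/e)^m$ yield
\[
\begin{split}
\Big|\sum_rw_rf(t_r)-f(0)\Big|&\le e^{2S}\frac{(6S)^{N+1}}{(N+1)!}\\
&\le e^{2S}(3/4)^{22S}\le e^{-4S}.
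\end{split}
\]
Furthermore, since $N\le23S$,
\[
\sum_r|w_r|\le\sum_r\frac{(2N)^N}{r!\,(N-r)!}\le(4e)^N\le e^{55S}.
\]
By \eqref{eq:rel} and $f(t_r)\le e^{2S}$, replacing $f(t_r)$ with $\hat f_r$ changes the weighted sum by at most $e^{-3S}$. Finally, $e^{-4S}+e^{-3S}<\frac12e^{-S}$, which proves \eqref{eq:goal}.
\end{proof}

The two theorems together answer Problem \ref{prob}.

\begin{coro}\label{cor:main}
Uniformly over $n\ge1000$ and $0<\epsilon_0\le1$,
\[
\log\frac1{\delta^*(n,\epsilon_0)}=\Theta\big(\log n+n\sqrt{\epsilon_0}\big).
\]
In particular, an error $n^{-O(1)}$ is tolerable if and only if $\epsilon_0=O(\log^2n/n^2)$.
\end{coro}
\begin{proof}
If $\delta$ is at least the right side of \eqref{eq:close}, then every probe can be answered identically for $\G$ and $\Hc$, and no check is correct on both. Hence
\[
\ln\frac1{\delta^*}\ge\max\Big\{\ln\frac n{202},\ \frac{n\sqrt{\epsilon_0}}{6000}-\ln70\Big\},
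\]
which is $\Omega(\log n+n\sqrt{\epsilon_0})$ for $n\ge1000$.

Conversely, any probe reveals the number of nodes. Apply Theorem \ref{thm:upper} at each node, with $\omega=1$ and with $\max\{\epsilon_0,n^{-2}\}$ in place of $\epsilon_0$. Then $S\le6+5n\sqrt{\epsilon_0}$, and therefore
\[
\delta^*\ge\frac1{8n^5}\,e^{-360-300n\sqrt{\epsilon_0}}.\qedhere
\]
\end{proof}

\begin{coro}\label{cor:disk}
For connected disk graphs with link weights in $[\omega,1]$, where $\omega$ is fixed, each robot can decide whether it is an articulation point from $O(\log n)$ of its own probes, with factors in $[1/2,1]$ and $O(\log n)$ bits of accuracy.
\end{coro}
\begin{proof}
Apply Theorem \ref{thm:upper} with $\epsilon_0=1/2$ and \eqref{eq:S2}.
\end{proof}

\begin{remark}
By Corollary \ref{cor:disk}, the exponential obstruction does not occur in the obstacle-free disk model. It does occur when obstacles can block links, because every graph then arises. Indeed, place the robots within range of each other with no three on a line, and put a small obstacle on each unwanted link, away from the other links.
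\end{remark}

\section{Examples}\label{sec:examples}
The constants above have not been optimized, and the results describe how the requirements scale with $n$ and $\epsilon_0$. The following calculations illustrate the two mechanisms.

\begin{example}
Let $i$ be an interior node of an unweighted path. The only spanning tree has weight $\epsilon^2$, so $f(t)=t$ and $f(0)=0$. Closing the path into a cycle changes the total weight of the spanning trees to $2\epsilon+(n-2)\epsilon^2$. Then
\[
f(t)=\frac{2+(n-2)\epsilon_0t}{2+(n-2)\epsilon_0},
\]
and $f(0)\ge2/n$. These two networks can be distinguished with inverse polynomial errors even for $\epsilon_0=1/2$. A long cycle alone is thus not enough to hide the status of a node.
\end{example}

\begin{example}
For $\epsilon_0=0.05$, the factor used in the simulation of \cite{zareh}, the filter has $\ell=21$, $\ell'=13$, and $M=315$. A comb of step $s$ attenuates solutions of \eqref{eq:filter} when the coefficient $\Gamma_s$ in \eqref{eq:Gamma} below has modulus greater than $2$. At $E=2-2\cos(\pi/21)$ we have $\Gamma_{21}=-2$, so the first comb gives no exponential decay. At the same value, $\Gamma_{13}\approx-45.7$, so the second comb does.
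\end{example}

\section{Conclusions and Future Work}\label{sec:concl}
We showed that deciding the biconnectivity of unweighted networks from perturbed Laplacian eigenvalues takes $\Theta(\log n+n\sqrt{\epsilon_0})$ bits of worst-case accuracy, when one robot at a time scales all its links by a common factor of at least $\epsilon_0$. Additional eigenvalues, additional factors, and pooled data cannot remove this cost on general graphs. On disk graphs with weights between two positive constants, halving the links and using logarithmic accuracy is enough.

The lower bound does not cover checks that read eigenvector entries, scale links individually, perturb several robots at once, or average independent random errors. The cost of such checks, and the best constant in front of $n\sqrt{\epsilon_0}$, are left for future work.

\section*{Appendix}
Here we prove Proposition \ref{prop:filter}. We first give an identity for three-term recurrences. We then show that the two combs cannot resonate together, and finally we treat each range of $E$.

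Let $T_s$ and $U_s$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. They satisfy $T_s(\cos\kappa)=\cos s\kappa$, $U_{s-1}(\cos\kappa)=\sin s\kappa/\sin\kappa$, and $T_s(c)^2=1+(c^2-1)U_{s-1}(c)^2$.

\begin{lemma}\label{lem:cheb}
Let $s\ge1$, let $c,q\in\R$, and let $y_{-s},\ldots,y_s$ be complex numbers. Suppose that $y_{r-1}+y_{r+1}=2cy_r$ for $0<|r|<s$, and that $y_{-1}+y_1=(2c-q)y_0$. Then
\begin{equation}\label{eq:cheb}
y_{-s}+y_s=\big(2T_s(c)-qU_{s-1}(c)\big)y_0.
\end{equation}
If in addition $q=0$, $|c|\ge\cosh\gamma$, and $|y_{\pm s}|\le1$, then $|y_0|\le1/\cosh(s\gamma)$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:cheb} obey the Chebyshev recurrence in the index, and they agree at the indices $0$ and $1$. The last claim follows from $|T_s(c)|\ge\cosh(s\gamma)$.
\end{proof}

\subsection*{Resonances of the two combs}
\begin{lemma}\label{lem:fib}
If $1/(2\ell)<z\le1/2$, then
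\[
\max\{|\sin\pi\ell z|,\ |\sin\pi\ell'z|\}\ge\frac1{5\ell z}.
\]
\end{lemma}
\begin{proof}
Let $a=\ell'z+\alpha$ and $b=\ell z+\beta$ be integers nearest to $\ell'z$ and $\ell z$, and put $\eta=\max\{|\alpha|,|\beta|\}$. The left side is at least $2\eta$. Since $1/(5\ell z)<2/5$, we may assume that $\eta\le1/4$.

The form $Q(a,b)=b^2-ab-a^2$ vanishes at no integer pair other than $(0,0)$, and $b\ge1$ because $\ell z>1/2$. Cassini's identity gives $|Q(\ell',\ell)|=1$. Expanding,
\[
\begin{split}
Q(a,b)={}&z^2Q(\ell',\ell)+Q(\alpha,\beta)\\
&+z\big((2\ell-\ell')\beta-(\ell+2\ell')\alpha\big).
\end{split}
\]
Therefore $1\le\frac14+\frac3{16}+4\ell z\eta$, and so $2\eta\ge9/(32\ell z)$.
\end{proof}

\begin{lemma}\label{lem:comb}
Let $2.5/\ell^2<E<6$ and $E\ne1$. Put $c=1-E/2$, $q=ME/(1-E)$, and
\begin{equation}\label{eq:Gamma}
\Gamma_s=2T_s(c)-qU_{s-1}(c).
\end{equation}
Then $|\Gamma_s|\ge4$ for at least one $s\in\{\ell,\ell'\}$.
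\end{lemma}
\begin{proof}
If $E\ge4$, then $-2<c\le-1$ and $|q|\ge M$. In this range $|U_{\ell-1}(c)|\ge1$, and hence $|T_\ell(c)|\le2|U_{\ell-1}(c)|$. It follows that $|\Gamma_\ell|\ge M-4\ge4$.

If $E<4$, write $c=\cos\kappa$ with $0<\kappa<\pi$, and put $z=\min\{\kappa,\pi-\kappa\}/\pi$. Since $|T_s(c)|\le1$, it suffices to show that
\[
Y:=\frac{|q|}{\sin\kappa}\max_{s\in\{\ell,\ell'\}}|\sin\pi sz|\ge6.
\]

Suppose that $\kappa\le\pi/2$. From $\kappa^2\ge E>2.5/\ell^2$ we get $z>1/(2\ell)$. As $|1-E|\le1$,
\[
\frac{|q|}{\sin\kappa}\ge\frac{ME}{\sin\kappa}=2M\tan\frac\kappa2\ge M\pi z.
\]
Lemma \ref{lem:fib} gives $Y\ge M\pi/(5\ell)=3\pi$.

Suppose that $\kappa>\pi/2$, so that $E>2$ and $|q|\ge M$. If $z>1/(2\ell)$, Lemma \ref{lem:fib} gives $Y\ge M/(5\ell z)\ge6$. If $z\le1/(2\ell)$, then $\sin\pi\ell z\ge\sin\pi z=\sin\kappa$, and $Y\ge M$.
\end{proof}

\subsection*{Current through the filter}
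\begin{proof}[Proof of Proposition \ref{prop:filter}]
Multiply \eqref{eq:filter} by $\bar\phi_x$ and take imaginary parts. This gives $\sum_{y\sim x}\im(\bar\phi_x\phi_y)=0$ at every non-terminal vertex. Hence no current enters a comb leaf, and the current is constant along the spine. The spine has at least $2P+4\ge n/16$ edges, and the sum of $|\phi_x||\phi_{x+1}|$ over these edges is at most $1$. Thus $|J|\le16/n$.

The bound $|J|\le2e^{-K}$ is immediate for $K=0$, so let $K\ge1$. Since $|J|\le|\phi_x|$ for every spine vertex $x$, it suffices to find one spine vertex with
\begin{equation}\label{eq:small}
|\phi_x|\le1/\cosh K.
\end{equation}

\emph{Case 1: $E\le2.5/\ell^2$.} By \eqref{eq:ell}, $v\ge4.5/\ell^2$. On the marked path, \eqref{eq:filter} reads $\phi_{x-1}+\phi_{x+1}=2c\phi_x$, where
\[
c=1+(v-E)/2\ge1+1/\ell^2\ge\cosh(1/\ell).
\]
Lemma \ref{lem:cheb} with $s=K\ell$ gives \eqref{eq:small} at the middle of this path.

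\emph{Case 2: $E\ge6$.} On the plain path the same recurrence holds with $c=1-E/2$, and $|c|\ge2>\cosh1$. This path has at least $2K+1$ vertices, so Lemma \ref{lem:cheb} with $s=K$ gives \eqref{eq:small}.

\emph{Case 3: $E=1$.} At a comb leaf $y$ attached to $x$, equation \eqref{eq:filter} reads $\phi_x=(1-E)\phi_y$. Hence $\phi_x=0$.

\emph{Case 4: all other $E$.} Let $c$ and $q$ be as in Lemma \ref{lem:comb}, and choose a comb whose step $s$ satisfies $|\Gamma_s|\ge4$. Eliminate its leaves by means of $\phi_y=\phi_x/(1-E)$. Along the spine of this comb, $\phi_{x-1}+\phi_{x+1}$ then equals $(2c-q)\phi_x$ at the vertices that carry leaves, and $2c\phi_x$ at the others. In the numbering of the comb, \eqref{eq:cheb} gives
\[
\phi_{(r-1)s}+\phi_{(r+1)s}=\Gamma_s\phi_{rs},\qquad0<r<2K.
\]
Since $|\Gamma_s|/2\ge2>\cosh1$, the last part of Lemma \ref{lem:cheb} applies to the sequence $\phi_0,\phi_s,\ldots,\phi_{2Ks}$. It gives \eqref{eq:small} at $x=Ks$.
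\end{proof}

\end{document}
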